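# A short proof of tight PAC bounds for compressible problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A high dimensional learning problem is compressible if its predictors can be imitated, up to an error $\theta$, from a $k$-dimensional random projection of the input. Kabán and Reeve (2024) gave agnostic PAC bounds for such problems, and proved that the resulting rate $\theta+\sqrt{k/N}$ for linear classification cannot be improved. We give short proofs of these results, with slightly better constants. The main simplification is in the lower bound, whose original proof passes through Assouad's lemma and the Kullback–Leibler and $\chi^2$ divergences. We draw the data from a table of fair signs, adapting a device of Rakhlin and Sridharan. Both terms of the rate then come from one inequality, applied to two shapes of table, and the only analytic input is the second and fourth moment of a sum of signs. The upper bounds follow from the concentration of a single statistic.

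**Keywords** Random projection · Agnostic learning · Minimax lower bound

## 1 Introduction

When the dimension $d$ of the data exceeds the sample size $N$, guarantees for learning require some structure in the problem. Random projection (RP) offers a way to measure such structure: one asks how well a predictor can be imitated from $k$ random linear measurements of its input. This idea led to dimension-free uniform bounds in Kabán (2019), and a related notion underlies the analysis of compressive ensembles by Reeve and Kabán (2021).

The central result of Kabán and Reeve (2024), henceforth KR, is two-sided. If the imitation error is at most $\theta$, then learning costs about as much as in $k$ dimensions, plus a bias of order $\theta$ (their Theorems 2 and 4). Conversely, for $k\le N\le d$, every algorithm has expected excess risk at least $(\theta+\sqrt{k/N})/32$ on some linear classification problem of this kind (their Theorem 6). Here we ask how little is needed to prove these statements.

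Most of the work lies in the lower bound. KR follow the method described by Tsybakov (2009). They build a hypercube of distributions with biased labels, bound the KL divergence of neighbours through their $\chi^2$ divergence, tune the bias, convert excess risk into Hamming distance, and apply Assouad's lemma. One could instead obtain the term $\sqrt{k/N}$ by quoting the agnostic lower bound for VC classes (Devroye & Lugosi, 1995; Anthony & Bartlett, 1999), whose sharp form is due to Kontorovich and Pinelis (2019). That only moves the difficulty, as those results rest on the analysis of tests between biased coins.

Our proof has no testing problem, and never compares two distributions. We label a finite population by fair coin tosses, and use the fact that a learner is uncorrelated with the tosses it has not seen. This is the idea of the no-free-lunch theorem (Shalev-Shwartz & Ben-David, 2014, Ch. 5). We take its use in the agnostic setting from Sridharan (2012, 2025) and Rakhlin and Sridharan (2014), who bound unrestricted minimax risks in terms of Rademacher averages. Our contribution is to make it work under the compressibility constraint. Arranging the population as a table fixes the marginal distribution, reduces all Rademacher averages to scalar sums, and yields both terms of the bound from one calculation.

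The rest of this section fixes notation and illustrates the idea. Section 2 proves the three theorems; its last part, on the lower bound, does not depend on the other two proofs. No result of KR is assumed. Two of their printed upper bounds need a small correction, one in a hypothesis and one in the position of a scale factor. We point these out where they arise, and Appendix 1 shows that the uncorrected statements fail.

### 1.1 Problem setting

#### 1.1.1 Learning in the original space

Let $\mathcal T_N=(Z_1,\dots,Z_N)$, with $Z_n=(X_n,Y_n)$, be an i.i.d. sample from a distribution $\mathbb P$ on $\mathbb R^d\times\mathcal Y$. A hypothesis class $\mathcal H_d$ and a loss $\ell$ with values in $[0,\bar\ell]$ determine the loss class $\mathcal G_d=\{(x,y)\mapsto\ell(h(x),y):h\in\mathcal H_d\}$. We write $E[g]$ and $\hat E[g]$ for the true and sample means of $g$, and $g^*$ for a minimiser of $E[g]$ in $\mathcal G_d$. The symbol $\mathbb E$ averages over all the randomness present. With independent fair signs $\sigma_n$, the empirical Rademacher complexity is

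$$\hat{\mathcal R}_N(\mathcal G)=E_\sigma\sup_{g\in\mathcal G}\frac1N\sum_{n=1}^N\sigma_ng(Z_n).$$

As in KR, the minimisers we name are assumed to exist, and suprema and infima to be measurable.

#### 1.1.2 Learning after projection

Let $R\in\mathbb R^{k\times d}$ have i.i.d. $\mathcal N(0,1/k)$ entries, independent of the sample, and write $R(x,y)=(Rx,y)$. Let $\mathcal G_R$ be a $[0,\bar\ell]$-valued loss class on the projected data. Its complexity $\hat{\mathcal R}_N(\mathcal G_R)$ is evaluated at $RZ_1,\dots,RZ_N$. The following quantities are due to KR.

**Definition 1** (Compressive distortion and compressive complexity) For a function $g$ and a class $\mathcal G$, let

$$D_R(g)=\inf_{g_R\in\mathcal G_R}E|g_R\circ R-g|,\qquad D_k(g)=E_R[D_R(g)],$$

$$\mathcal C_{k,N}(\mathcal G)=E_{\mathcal T_N}\sup_{g\in\mathcal G}E_R\inf_{g_R\in\mathcal G_R}\hat E|g_R\circ R-g|.$$

### 1.2 A motivating example

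Suppose there is only one input point. Toss $m$ fair signs, with sum $S$, and generate each label by picking one of them at random. The prediction $h\in\{-1,1\}$ has error $\frac12-\frac{hS}{2m}$. The best prediction achieves $hS=|S|$, which is of order $\sqrt m$. A learner sees at most $N$ of the signs and is uncorrelated with the others, so on average it achieves at most $\sqrt N$. If $m$ is a large enough multiple of $N$, the two errors differ by order $1/\sqrt N$. Section 2.3 carries out this calculation at several points simultaneously.

## 2 Upper and lower bounds for compressible problems

Throughout, $\delta\in(0,1)$ and

$$\epsilon_\delta=\bar\ell\sqrt{\frac{\log(1/\delta)}{2N}}.$$

The upper bounds use symmetrisation and McDiarmid's inequality, which are stated in Appendix 2.

### 2.1 Learning in the dataspace

We begin in the dataspace, since the compressive bound will follow from this case.

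**Theorem 1** (Small compressive complexity) *Let $\tilde{\mathcal G}$ be a class of $[0,\bar\ell]$-valued functions with $\mathcal C_{k,N}(\tilde{\mathcal G})\le\theta$, and put $\rho=E_R[\hat{\mathcal R}_N(\mathcal G_R)]$. With probability at least $1-\delta$, all $g\in\tilde{\mathcal G}$ satisfy*

$$E[g]\le\hat E[g]+2\theta+2\rho+2\epsilon_\delta.\tag{1}$$

*For any fixed $f\in\tilde{\mathcal G}$, with probability at least $1-\delta$, a minimiser $\hat g$ of $\hat E$ over $\tilde{\mathcal G}$ satisfies*

$$E[\hat g]\le E[f]+2\theta+2\rho+3\epsilon_\delta.\tag{2}$$

*Both statements hold for any distribution of $R$.*

**Proof** Consider the statistic

$$\Phi=\sup_{g\in\tilde{\mathcal G}}\big(E[g]-\hat E[g]\big)-2\rho.$$

For every $g$, $R$ and $\sigma$, the triangle inequality gives

$$\frac1N\sum_n\sigma_ng(Z_n)\le\sup_{g_R\in\mathcal G_R}\frac1N\sum_n\sigma_ng_R(RZ_n)+\inf_{g_R\in\mathcal G_R}\hat E|g_R\circ R-g|.$$

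Take $E_R$, then the supremum over $g$, then the remaining expectations. This gives $\mathbb E\hat{\mathcal R}_N(\tilde{\mathcal G})\le\mathbb E\rho+\theta$, so $\mathbb E\Phi\le2\theta$ by symmetrisation.

Now vary one point $Z_n$. The supremum in $\Phi$ moves by at most $\bar\ell/N$, and so does $2\rho$. To see the latter, delete the $n$-th summand from $\hat{\mathcal R}_N(\mathcal G_R)$. Restoring it cannot decrease the value, by Jensen's inequality in $\sigma_n$. It adds at most $\bar\ell/(2N)$, because $\sigma_ng_R(RZ_n)\le\bar\ell\,\mathbf 1(\sigma_n=1)$. Thus $\Phi$ has differences bounded by $2\bar\ell/N$, and McDiarmid's inequality gives (1).

Finally, $\hat E[\hat g]\le\hat E[f]$ implies

$$E[\hat g]-E[f]-2\rho\le\Phi+\hat E[f]-E[f].\tag{3}$$

The right side has mean at most $2\theta$ and differences bounded by $3\bar\ell/N$. McDiarmid's inequality gives (2). □

Taking $\tilde{\mathcal G}\subseteq\mathcal G_d$ and $f=g^*$ yields Theorem 4 of KR, which has the larger confidence terms $3\epsilon_{\delta/2}$ and $4\epsilon_{\delta/3}$. The comparison with $g^*$ needs $g^*\in\tilde{\mathcal G}$, a hypothesis that their proof uses but their statement omits.

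The bound on $\mathbb E\hat{\mathcal R}_N(\tilde{\mathcal G})$ is KR's decomposition of Rademacher complexity. We need it only in expectation, and we need no union bound, because the deviation and its penalty are concentrated together. That device appears in work on model selection (Bartlett et al., 2002). Deleting one summand is likewise a standard way to study Rademacher averages (Boucheron et al., 2013).

### 2.2 Learning from compressed data

Let $\hat g_R$ and $g_R^*$ minimise $\hat E[g_R\circ R]$ and $E[g_R\circ R]$ over $\mathcal G_R$, respectively.

**Theorem 2** (Compressive empirical risk minimisation) *With probability at least $1-2\delta$,*

$$E[\hat g_R\circ R]\le E[g^*]+D_k(g^*)+\xi+2\hat{\mathcal R}_N(\mathcal G_R)+3\epsilon_\delta,$$

*where $\xi=\min\left\{\frac{1-\delta}{\delta}D_k(g^*),\ \bar\ell\sqrt{\frac12\log\frac1\delta}\right\}$.*

**Proof** Condition on $R$. Relative to this fixed projection, the class $\{g_R\circ R:g_R\in\mathcal G_R\}$ has compressive complexity zero. By (2), with probability at least $1-\delta$,

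$$E[\hat g_R\circ R]-2\hat{\mathcal R}_N(\mathcal G_R)-3\epsilon_\delta\le E[g_R^*\circ R]\le E[g^*]+D_R(g^*).$$

The variable $D_R(g^*)$ lies in $[0,\bar\ell]$ and has mean $D_k(g^*)$. It exceeds $D_k(g^*)+\xi$ with probability at most $\delta$: use Markov's inequality if the first entry of the minimum is smaller, and McDiarmid's inequality in the single variable $R$ otherwise. A union bound finishes the proof. □

In Theorem 2 of KR the factor $\bar\ell$ multiplies both entries of the minimum. Our statement implies theirs whenever $\bar\ell\ge1$. For $\bar\ell<1$ the printed version can fail, and the one above is its correctly scaled form.

### 2.3 The matching lower bound

Now let $\mathcal Y=\{-1,1\}$. Let $\mathcal G_d$ and $\mathcal G_R$ be the 0–1 loss classes of the linear classifiers $x\mapsto\operatorname{sign}(w^Tx)$ on $\mathbb R^d$ and $\mathbb R^k$, with $\operatorname{sign}(0)=1$. An algorithm may be randomised and may return any classifier $\hat h:\mathbb R^d\to\mathcal Y$, so compressive learners are included. The excess risk of $h$ is $\mathcal E_{\mathbb P}(h)=\mathbb P(h(X)\ne Y)-E[g^*]$.

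**Theorem 3** (Lower bound) *Let $\theta\in[0,1]$, and let $1\le k\le N\le d$ be integers. For every algorithm there is a distribution $\mathbb P$ under which $D_k(g^*)\le\theta$, $\mathcal C_{k,N}(\mathcal G_d)\le\theta$, and*

$$\mathbb E\,\mathcal E_{\mathbb P}(\hat h)\ge\frac1{29}\left(\theta+\sqrt{\frac kN}\right).\tag{4}$$

**Proof** Fix positive integers $q\le d$ and $m$, and a number $\lambda\in[0,1]$. Fill a $q\times m$ table $\tau$ with independent fair signs. The distribution $\mathbb P_\tau$ generates an example as follows. With probability $\lambda$ it picks a uniform cell $(i,j)$ and returns $(e_i,\tau_{ij})$, where $e_i$ is the $i$-th standard basis vector. Otherwise it returns $(0,1)$.

*Step 1: Compressibility.* The first $k$ columns of $R$ are almost surely linearly independent. So for each $w\in\mathbb R^d$ there is $v\in\mathbb R^k$ with $v^TRx=w^Tx$ on $V=\operatorname{span}(e_1,\dots,e_k)$. The corresponding losses differ by at most $\mathbf 1(x\notin V)$. Hence $D_k(g^*)$ and $\mathcal C_{k,N}(\mathcal G_d)$ are both at most $\mathbb P_\tau(X\notin V)$. This is at most $\theta$ for every table, provided that $q=k$ or $\lambda\le\theta$.

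*Step 2: Unseen cells do not help.* Let $S_i$ be the sum of row $i$. A classifier $h$ mislabels $(m-h(e_i)S_i)/2$ cells of that row. Linear classifiers realise every sign pattern on $e_1,\dots,e_q$ and are correct at the origin, so

$$\mathcal E_{\mathbb P_\tau}(h)\ge\frac{\lambda}{2qm}\sum_{i=1}^q\big(|S_i|-h(e_i)S_i\big).\tag{5}$$

Let $T_i$ be the sum over those cells of row $i$ that the training sample picks, counting each cell once. The cells are picked independently of the signs. Therefore $\mathbb ET_i^2$ is the expected number of distinct cells picked in row $i$, which is at most $t:=\lambda N/q$.

Condition on the sequence of picks, the signs they reveal, and the algorithm's internal randomness. Then $\hat h$ is fixed, while every other sign still has mean zero. Consequently,

$$\mathbb E[\hat h(e_i)S_i]=\mathbb E[\hat h(e_i)T_i]\le\mathbb E|T_i|\le\min\{t,\sqrt t\}.$$

The last step uses $|T_i|\le T_i^2$, as $T_i$ is an integer, and the Cauchy–Schwarz inequality. Averaging (5) now gives

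$$\mathbb E\,\mathcal E_{\mathbb P_\tau}(\hat h)\ge\frac{\lambda}{2m}\Big(\mathbb E|S_1|-\min\{t,\sqrt t\}\Big).\tag{6}$$

This is an average over tables, so the same lower bound holds for some fixed table.

*Step 3: Two shapes of table.* For a tall table, take $q=d$, $m=1$ and $\lambda=\min\{\theta,1/2\}$. Then $|S_1|=1$ and $t\le1/2$, so the right side of (6) is at least $\min\{\theta/4,1/8\}$.

For a wide table, take $q=k$ and $\lambda=1$, so that $t=N/k\ge1$, and let $m=\lceil12t\rceil\le13t$. We have $\mathbb ES_1^2=m$ and $\mathbb ES_1^4=3m^2-2m$. Hölder's inequality, in the form $(\mathbb ES_1^2)^3\le(\mathbb E|S_1|)^2\,\mathbb ES_1^4$, gives $\mathbb E|S_1|\ge\sqrt{m/3}$. Since $\sqrt t\le\frac12\sqrt{m/3}$, the right side of (6) is at least

$$\frac1{4\sqrt{3m}}\ge\frac1{4\sqrt{39t}}\ge\frac1{25}\sqrt{\frac kN}.$$

Both shapes satisfy the condition of Step 1. If $\theta>1/2$, the tall table gives $1/8>2/29$, which suffices. Otherwise, the better of the two tables gives

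$$\max\left\{\frac\theta4,\ \frac1{25}\sqrt{\frac kN}\right\}\ge\frac{\theta+\sqrt{k/N}}{4+25}.\qquad\square$$

This proves Theorem 6 of KR over its whole range of parameters, with $1/29$ in place of $1/32$. We have kept their support set and the linear algebra of Step 1. The Hölder estimate is Littlewood's (1930) classical argument for the Khintchine inequality. We have not tried to optimise the constant.

*Comments.* KR also use the loss $\mathbf 1(yw^Tx\le0)$, which counts a zero score as an error, with algorithms that return linear functions. The proof covers this convention too. The origin then costs every hypothesis the same, and a zero score at $e_i$ costs at least as much as predicting $1$. So (5) holds with $h(e_i)=\operatorname{sign}(w_i)$. Step 1 is unaffected, because it matches the scores themselves.

For linear classifiers in $\mathbb R^k$ we have $\hat{\mathcal R}_N(\mathcal G_R)=O(\sqrt{k/N})$ (Bartlett & Mendelson, 2002). Taking expectations in (3) then bounds the expected excess risk of empirical risk minimisation by $O(\theta+\sqrt{k/N})$, which matches (4).

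## 3 Conclusions

We have reproved the upper and lower bounds of KR for compressible problems. The upper bounds come from the mean and the bounded differences of one statistic. The lower bound comes from inequality (6), where a tall table accounts for the bias $\theta$ and a wide table accounts for the estimation error $\sqrt{k/N}$. It would be interesting to know whether the lower bounds under margin conditions in Reeve and Kabán (2021) admit an equally direct proof.

## Appendix 1 The two corrections

These examples concern the printed statements of KR, and are not used in our proofs. In both, the classes are finite, so the Rademacher and confidence terms vanish as $N\to\infty$.

*The comparator in their Theorem 4.* Let $\mathcal G_d$ and $\mathcal G_R$ consist of the constant functions $0$ and $\bar\ell$, and let $\tilde{\mathcal G}=\{\bar\ell\}$. Then $\mathcal C_{k,N}(\tilde{\mathcal G})=0$, yet $E[\hat g]-E[g^*]=\bar\ell$ for every $N$. So the hypothesis $g^*\in\tilde{\mathcal G}$ cannot simply be dropped.

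*The scale factor in their Theorem 2.* Take $d=2$, $k=1$, $X$ uniform on $\{e_1,e_2\}$ and $Y=-1$. Use the classifiers of Section 2.3, with the 0–1 loss multiplied by $\bar\ell=1/8$. Then $E[g^*]=0$. With probability $1/2$ the two entries of $R$ have opposite signs, and the best compressed risk is $\bar\ell/2$. Otherwise it is zero. Thus $D_k(g^*)=\bar\ell/4$.

For $\delta=1/5$, the printed bound asserts that, with probability at least $3/5$, the risk is at most

$$D_k(g^*)+4\bar\ell D_k(g^*)+o(1)=\tfrac38\bar\ell+o(1).$$

This is false for large $N$, since the risk is at least $\bar\ell/2$ with probability $1/2$ or more.

## Appendix 2 Standard inequalities

The following are used for the upper bounds only.

**Lemma 4** (Symmetrisation) *For a uniformly bounded class $\mathcal G$,*

$$\mathbb E\sup_{g\in\mathcal G}\big(E[g]-\hat E[g]\big)\le2\,\mathbb E\hat{\mathcal R}_N(\mathcal G).$$

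**Proof** Let $(Z_n')$ be an independent copy of the sample. By Jensen's inequality, the left side is at most $\mathbb E\sup_g\frac1N\sum_n(g(Z_n')-g(Z_n))$. Swapping $Z_n$ and $Z_n'$ preserves the joint law, so we may multiply the $n$-th summand by $\sigma_n$. Splitting the supremum into two gives the claim. □

**Lemma 5** (McDiarmid, 1989) *Let $F$ be a function of $n$ independent random variables that changes by at most $c$ when any one of them is changed. With probability at least $1-\delta$,*

$$F\le\mathbb EF+c\sqrt{\frac{n\log(1/\delta)}2}.$$
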